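\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vecc}{vec}
\allowdisplaybreaks

\title{\LARGE\bf Local and Remote Controls of Multiple Systems Coupled by
Multiplicative Noises with Unreliable Uplink Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-horizon linear quadratic (LQ) problem is studied for a networked
control system (NCS) with $L$ subsystems, $L$ local controllers, one remote
controller and independent Bernoulli uplinks. The state and control of each
subsystem may enter every other subsystem through independent zero-mean white
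gains, so the controllers can signal through the plant. A linear strategy is
constructed from $L+1$ symmetric coupled Riccati equations (CREs). It is the best
linear strategy, and it is minimax among all strategies, linear or not, when only
the means and variances of the coupling gains are known. For fixed noise laws,
assume nondegenerate Gaussian additive noises and uniform bounds on the data, the
sixth moments and the mean closed-loop trajectory. Then no strategy improves on
the linear one by more than $CL\eta$, where $\eta$ is a sum of fourth powers of
coupling strengths and $C$ depends only on the horizon and the bounds. The order
$L\eta$ is sharp, and it is $O(1)$ for all-to-all coupling of strength $L^{-1/2}$.
Without coupling, the strategy is exactly optimal for all noise laws of finite
variance. These results extend and correct a theorem of Qi, Xie and Zhang.
\end{abstract}

\begin{IEEEkeywords}
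Multiplicative noise, random interconnections, local and remote controls,
maximum principle, minimax control, Hellinger distance.
\end{IEEEkeywords}

\section{Introduction}

When feedback loops are closed over a wireless network, packet losses leave
different controllers with different knowledge of the plant \cite{hnx}. In a basic
architecture, each of $L$ subsystems has a local controller that reports its state
over a lossy uplink. A remote controller acts on all subsystems and broadcasts
what it has received over perfect downlinks.

This paper considers that architecture when multiplicative noises \emph{couple}
the subsystems: the state and input of one subsystem disturb another through a
zero-mean random gain. Such terms model crosstalk between actuators and rapidly
fluctuating interconnections. The aim is to minimize a joint quadratic cost over
all measurable strategies.

Under asymmetric information, linear strategies are optimal for static and
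partially nested Gaussian teams \cite{radner,hochu}, but not in general
\cite{wits}. For additive noises, the local and remote problem was solved in
\cite{aon}, an elementary proof was given in \cite{am}, and the infinite horizon
was treated in \cite{oan,lx}. Randomly switched dynamics with one local controller
were considered in \cite{aon2}. The closest work is that of Qi, Xie and Zhang
\cite{qxz}, see also \cite{qxzl}. They apply the maximum principle to multiple
subsystems with Gaussian multiplicative noises, where the noise in a subsystem
multiplies only the state and inputs of that subsystem. Random parameters have also
been studied with a shared state \cite{fj} and with nested open-loop information
\cite{xwz}.

Coupling creates two difficulties. 1) The solutions in \cite{aon,am,qxz} rely on
the subsystems being independent given the common information. This now fails,
because the noise intensity in one subsystem reveals something about the
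undelivered state of another. 2) A local controller can modulate that intensity on
purpose. The information structure is then not partially nested, and even with
Gaussian noises a nonlinear strategy can beat all linear ones by an arbitrarily
large factor (Section V-B).

We construct a linear strategy and compute the gradient of the cost along it. The
gradient for each controller involves only the estimation errors of the
\emph{other} subsystems. The advantage of any competing strategy is thus controlled
by how much of these errors it can reveal, and we bound that amount by a Hellinger
distance.

The contributions are the following. 1) For arbitrary coupling matrices, the best
linear strategy is given by $L+1$ symmetric CREs. 2) This strategy is exactly
minimax among all strategies, over the laws of the coupling gains with zero mean
and given variance. 3) For fixed laws satisfying Assumption \ref{a3} (Gaussian
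additive noises and uniform bounds), it is within $CL\eta$ of the nonlinear optimum,
and this order cannot be improved. 4) For the model of \cite{qxz}, it is the unique
optimum, with no Gaussian or invertibility hypothesis; this also corrects the gains
in \cite[Theorem 2]{qxz}. Items 2) and 3) are the main results. We know of no
earlier optimality guarantee against nonlinear strategies for the coupled model.

Several tools are borrowed. The variational approach follows \cite{radner,qxz}, and
the passage to innovations is in the spirit of \cite{hochu}. Proving minimax
optimality through a least favorable law is a standard idea; for additive noise
that law is Gaussian \cite{tikk}, whereas here we use rare large spikes. The role
of fourth powers is suggested by the theory of zero-mean fading channels \cite{sh}.
We also use the usual decoupling by random subsets \cite[Sec.~6.1]{ver}.

Section II formulates the problem and bounds the information leakage. Section III
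states the main theorem. Section IV discusses special cases, Section V gives
examples, and Section VI concludes. The main theorem is proved in the Appendix.

\emph{Notation:} $|\cdot|$ is the Euclidean or spectral norm, and $\vecc$ stacks
vectors. For a random vector, $\|y\|_q=(E|y|^q)^{1/q}$ and $\|y\|=\|y\|_2$. For a
sequence, $\|U\|^2=\sum_{k=0}^N\|U_k\|^2$. Random vectors $y,y'$ are orthogonal if
$E[y(y')^T]=0$. The Hellinger distance is defined by
$\rho^2(\mathsf P,\mathsf Q)=\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q})^2$. It is a
metric and does not increase under a common Markov kernel. Its square is
subadditive over product measures and is at most
$2\sup_{\mathcal E}|\mathsf P(\mathcal E)-\mathsf Q(\mathcal E)|$.

\section{Problem and Information Structure}

\subsection{Problem Formulation}

For $i=1,\dots,L$, the $i$-th subsystem obeys
\begin{align}
x^i_{k+1}&=A^ix^i_k+B^iu^i_k+B^{i0}u^0_k+\xi^i_{k+1},\label{sys}\\
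\xi^i_{k+1}&=v^i_k+w^{ii}_k\bar B^{i0}u^0_k
 +\sum_{j=1}^Lw^{ij}_k(\bar A^{ij}x^j_k+\bar B^{ij}u^j_k).\label{inn}
\end{align}
Here $x^i_k\in\mathbb R^{n_i}$ is the state, $u^i_k\in\mathbb R^{m_i}$ is the local
control, $u^0_k\in\mathbb R^{m_0}$ is the remote control, and the $w^{ij}_k$ are
scalar. We set $\gamma^i_k=1$ if $x^i_k$ reaches the remote controller and
$\gamma^i_k=0$ otherwise.

\begin{assumption}\label{a1}
All the variables $x^i_0,v^i_k,w^{ij}_k,\gamma^i_k$ are mutually independent, with
laws that do not depend on $k$. The state $x^i_0$ has mean $\mu^i$ and covariance
$\Sigma_{x^i_0}$, the noise $v^i_k$ has mean zero and covariance $\Sigma_{v^i}$, the
gain $w^{ij}_k$ has mean zero and variance one, and
$\Pr(\gamma^i_k=1)=p^i\in[0,1]$.
\end{assumption}

Other variances of the gains can be absorbed in the matrices. We write
\begin{gather*}
X_k=\vecc(x^1_k,\dots,x^L_k),\quad U_k=\vecc(u^0_k,\dots,u^L_k),\quad
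Z_k=\vecc(X_k,U_k),\quad z^i_k=\vecc(x^i_k,u^i_k),\\
\Gamma_k=\diag(\gamma^i_kI_{n_i}),\quad p=\diag(p^iI_{n_i}),\quad
F^i=[A^i\ \ B^i],\quad \bar G^{ij}=[\bar A^{ij}\ \ \bar B^{ij}].
\end{gather*}
Put $\xi^i_0=x^i_0-\mu^i$, stack $\mu$ and $\xi_k$ like $X_k$, and let $\Gamma$ be
the whole sequence $(\Gamma_k)$. The matrices $F=[A\ \ B]$ and $G^{ij}$ are defined
by writing \eqref{sys}--\eqref{inn} as
\begin{equation}\label{comp}
X_{k+1}=FZ_k+\xi_{k+1},\qquad \xi^i_{k+1}=v^i_k+\sum_jw^{ij}_kG^{ij}Z_k .
\end{equation}
Thus $G^{ij}Z_k=\bar G^{ij}z^j_k$ for $i\ne j$.

A \emph{strategy} $U$ specifies $u^0_k$ as a Borel function of
$\{\Gamma_m,\Gamma_mX_m\}_{m\le k}$, and $u^i_k$ as a Borel function of these data
and $\{x^i_m\}_{m\le k}$. It is \emph{linear} if these functions are affine in the
states for each value of $\Gamma$. Its cost is
\begin{equation}\label{cost}
J_N(U)=E\Big[\sum_{k=0}^N(X_k^TQX_k+U_k^TRU_k)+X_{N+1}^TP_{N+1}X_{N+1}\Big].
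\end{equation}

\begin{assumption}\label{a2}
$Q\ge0$, $R>0$ and $P_{N+1}\ge0$.
\end{assumption}

\begin{problem}\label{pr}
Minimize \eqref{cost} over all strategies.
\end{problem}

Assumptions \ref{a1} and \ref{a2} are in force throughout. The cost is finite
exactly when $\|U\|<\infty$. Uniqueness always refers to almost sure equality of the
controls. We fix a number $b\ge1$ such that
\begin{equation}\label{bb}
|A|,\ |B|,\ |Q|,\ |R|,\ |R^{-1}|,\ |P_{N+1}|,\
\Big|\sum_{i,j}(G^{ij})^TG^{ij}\Big|\ \le\ b .
\end{equation}
The letter $C$ denotes constants that depend only on $N$ and $b$. In particular,
they do not depend on $L$, on the $p^i$ or on the strategy.

\begin{remark}
The model of \cite{qxz} is the case of Gaussian laws with $\bar G^{ij}=0$ for all
$i\neq j$. If the remote input acts on every subsystem with a gain of order one and
has a weight of order $L$, one should rescale $u^0_k$ by $\sqrt L$ before applying
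\eqref{bb}.
\end{remark}

\subsection{Innovations and Information Leakage}

We call the $\xi^i_t$ \emph{innovations}; they depend on the strategy. Put
$\omega^i_0=x^i_0$ and $\omega^i_{t+1}=(v^i_t,w^{i1}_t,\dots,w^{iL}_t)$. For $t\le k$
let
\[
D^j_{t,k}=\prod_{m=t}^k(1-\gamma^j_m).
\]
The innovation $\xi^j_t$, $t\le k$, is \emph{public} at time $k$ if $D^j_{t,k}=0$. It
is \emph{visible} to controller $i\in\{0,\dots,L\}$ if it is public or $j=i$.

\begin{lemma}\label{l1}
(a) Fix a strategy and a value of $\Gamma$. Then $u^0_k$ is a Borel function of the
innovations that are public at time $k$, and $z^i_k$ is a Borel function of those
visible to controller $i$ at time $k$. For a linear strategy these functions are
affine.

(b) Let $\xi$ and $\xi^*$ be the innovations of two strategies of finite cost,
possibly the same. Conditionally on $\Gamma$, the vector $\xi^{j*}_t$ has mean zero
and is orthogonal to $\xi^i_s$ whenever $(i,s)\ne(j,t)$.
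\end{lemma}

\begin{proof}
(a) Use induction on $k$, noting that a public innovation stays public. By
\eqref{sys}, $x^j_k$ is a function of the innovations visible to $j$ at time $k$. If
$\gamma^j_k=1$, all of these are public. So $\Gamma_kX_k$ is a function of public
innovations, and the claim for the controls follows.

(b) Under either strategy, the innovation with index $(i,s)$ is a function of
$\Gamma$, of $\omega^i_s$ and of the $\omega$'s of earlier times. Its average over
$\omega^i_s$ is zero. Apply this to the later of the two innovations, or to either
one if $s=t$.
\end{proof}

By Lemma \ref{l1}, all that the controllers other than $j$ know at time $k$ is
contained in
\[
\mathcal H^{-j}_k=\sigma\big\{\Gamma;\ \xi^i_t\ (i\ne j,\ t\le k);\
(1-D^j_{t,k})\xi^j_t\ (t\le k)\big\}.
\]
The strength of the signal that subsystem $j$ sends through the plant in one step is
measured by
\[
h^j(z)=\rho^2\Big(\mathrm{Law}\big((v^i_0+w^{ij}_0\bar G^{ij}z)_{i\ne j}\big),\
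\mathrm{Law}\big((v^i_0)_{i\ne j}\big)\Big).
\]

\begin{lemma}\label{l2}
Let $\xi$, $z$ and $\mathcal H^{-j}_k$ belong to one strategy of finite cost, and
$\xi^*$ to another. For $t\le k\le N$,
\begin{equation}\label{leak}
\big\|E[D^j_{t,k}\xi^{j*}_t\mid\mathcal H^{-j}_k]\big\|^2
\le8N\sum_{s=t}^{k-1}E\big[(|\xi^{j*}_t|^2+|\xi'|^2)\,h^j(z^j_s)\big],
\end{equation}
where $\xi'$ is a random vector, on an extension of the probability space, with the
same law as $\xi^{j*}_t$.
\end{lemma}

\begin{proof}
Let $\chi$ collect $\Gamma$, all $\omega^i_s$ with $s<t$, and all $\omega^i_t$ with
$i\ne j$. Let $\omega=(\omega^j_s)_{t\le s\le k}$, $O_s=(\xi^i_s)_{i\ne j}$ and
$O=(O_{t+1},\dots,O_k)$. Then $D=D^j_{t,k}$ is a function of $\chi$. Also
$\xi^{j*}_t$ is a function of $(\chi,\omega)$, written $\zeta(\omega)$, and
$E[\zeta(\omega)|\chi]=0$.

Fix $\chi$ with $D=1$. None of $\xi^j_t,\dots,\xi^j_k$ is public by time $k$, so the
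generators of $\mathcal H^{-j}_k$ are functions of $O$. By Lemma \ref{l1}(a), for
$t\le s\le k$ the vectors $u^0_s$ and $z^i_s$, $i\ne j$, are functions of
$(O_{t+1},\dots,O_s)$ that do not involve $\omega$. By \eqref{comp} and induction,
$z^j_s$ is a function of $(\omega,O_{t+1},\dots,O_s)$. Hence the conditional law
$\mathsf P_\omega$ of $O$ given $(\chi,\omega)$ is generated by the transitions
\begin{equation}\label{ker}
\xi^i_{s+1}=v^i_s+w^{ij}_s\bar G^{ij}z^j_s+\sum_{l\ne j}w^{il}_sG^{il}Z_s,
\qquad i\ne j,
\end{equation}
with fresh noises at each step. Let $\mathsf Q$ be the law generated when the middle
term is deleted. It does not depend on $\omega$.

Given the same history, the two transitions arise from the two laws in the
definition of $h^j(z^j_s)$ by adding the same independent vector. Their squared
distance is therefore at most $h^j(z^j_s)$. Let $\mathsf R_s$ use the transitions of
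$\mathsf P_\omega$ up to $O_s$ and those of $\mathsf Q$ afterwards. Then
$\mathsf R_t=\mathsf Q$, $\mathsf R_k=\mathsf P_\omega$, and
$\rho^2(\mathsf R_{s+1},\mathsf R_s)\le E[h^j(z^j_s)|\chi,\omega]$. The triangle
inequality gives
\begin{equation}\label{hyb}
\rho^2(\mathsf P_\omega,\mathsf Q)\le N\sum_{s=t}^{k-1}E[h^j(z^j_s)\mid\chi,\omega].
\end{equation}

Let $\omega'$ be a copy of $\omega$ independent of everything else, and put
$\xi'=\zeta(\omega')$. Let $f$ be $\mathcal H^{-j}_k$-measurable with $\|f\|\le1$.
Since $\zeta(\omega)$ is centered given $(\chi,\omega')$,
\[
E[D\zeta(\omega)^Tf]
=E\Big[D\zeta(\omega)^T\!\int f\,d(\mathsf P_\omega-\mathsf P_{\omega'})\Big].
\]
Factoring a difference of squares and using the Cauchy--Schwarz inequality, we have
\[
\Big|\int f\,d(\mathsf P_\omega-\mathsf P_{\omega'})\Big|^2
\le2\rho^2(\mathsf P_\omega,\mathsf P_{\omega'})
\int|f|^2d(\mathsf P_\omega+\mathsf P_{\omega'}).
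\]
Consequently,
\[
\big(E[D\zeta(\omega)^Tf]\big)^2
\le4E\big[D|\zeta(\omega)|^2\rho^2(\mathsf P_\omega,\mathsf P_{\omega'})\big]
\le8E\big[D(|\zeta(\omega)|^2+|\zeta(\omega')|^2)\rho^2(\mathsf P_\omega,\mathsf Q)\big].
\]
The last step uses the triangle inequality through $\mathsf Q$ and the
exchangeability of $\omega,\omega'$. Insert \eqref{hyb} and take the supremum
over $f$.
\end{proof}

We use two measures of coupling, the second when all $\Sigma_{v^i}>0$:
\begin{equation}\label{eta}
\varepsilon=\max_j\Pr\big(w^{ij}_0\bar G^{ij}\ne0\text{ for some }i\ne j\big),\qquad
\eta=\max_j\sum_{i\ne j}\big|\Sigma_{v^i}^{-1/2}\bar G^{ij}\big|^4 .
\end{equation}

\begin{lemma}\label{l3}
We always have $h^j(z)\le2\varepsilon$. If the $v^i_k$ are Gaussian with
$\Sigma_{v^i}>0$ and all $E(w^{ij}_0)^4\le b$, then
$h^j(z)\le6b\min\{1,\eta|z|^4\}$.
\end{lemma}

\begin{proof}
The two vectors defining $h^j$ differ with probability at most $\varepsilon$, which
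gives the first bound.

For the second, note that $h^j\le2$, use subadditivity over $i$, multiply by
$\Sigma_{v^i}^{-1/2}$ and rotate. With
$Y=w^{ij}_0|\Sigma_{v^i}^{-1/2}\bar G^{ij}z|$ and an independent standard normal
scalar $g$, it suffices to show
\[
\rho^2(\mathrm{Law}(g+Y),\mathrm{Law}(g))\le6EY^4 .
\]
Put $\phi(y,x)=\exp(yx-y^2/2)-1-yx$. As $EY=0$, the likelihood ratio is $1+a_1+a_2$,
where $a_1(x)=E[\phi(Y,x)1_{|Y|\le1}]$ and $a_2(x)=E[\phi(Y,x)1_{|Y|>1}]$. We have
\[
(\sqrt{1+a_1+a_2}-1)^2\le\min\{|a_1+a_2|,|a_1+a_2|^2\}\le4a_1^2+2|a_2| .
\]
For $|y|\le1$, $E\phi(y,g)^2=\exp(y^2)-1-y^2\le y^4$. For $|y|>1$,
$E|\phi(y,g)|\le2+|y|\le3y^4$. Integrating against the law of $g$ and using Jensen's
inequality finishes the proof.
\end{proof}

\section{Optimal Controls by Coupled Riccati Equations}

Let $P^{ii}_k$ denote the $i$-th diagonal block of $P_k$. Starting from $P_{N+1}$ and
$H^i_{N+1}=P^{ii}_{N+1}$, define the CREs
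\begin{equation}\label{cre}
P_k=\Phi_k-\Psi_k^T\Lambda_k^{-1}\Psi_k,\qquad
H^i_k=\Phi^i_k-(\Omega^i_k)^T(\Pi^i_k)^{-1}\Omega^i_k,
\end{equation}
with coefficients
\begin{equation}\label{coef}
\begin{gathered}
S^i_k=p^iP^{ii}_k+(1-p^i)H^i_k,\qquad
W_k=\diag(Q,R)+\sum_{i,j}(G^{ij})^TS^i_{k+1}G^{ij},\\
\begin{bmatrix}\Phi_k&\Psi_k^T\\\Psi_k&\Lambda_k\end{bmatrix}=W_k+F^TP_{k+1}F,\qquad
\begin{bmatrix}\Phi^i_k&(\Omega^i_k)^T\\\Omega^i_k&\Pi^i_k\end{bmatrix}
=W^i_k+(F^i)^TS^i_{k+1}F^i .
\end{gathered}
\end{equation}
Here $W^i_k=\diag(Q^{ii},R^{ii})+\sum_l(\bar G^{li})^TS^l_{k+1}\bar G^{li}$ is the
principal submatrix of $W_k$ belonging to $(x^i,u^i)$. It charges subsystem $i$ for
the noise it causes in every subsystem $l$. The gains are
\[
K_k=-\Lambda_k^{-1}\Psi_k,\qquad \tilde K^i_k=-(\Pi^i_k)^{-1}\Omega^i_k,\qquad
\tilde K_k=\begin{bmatrix}0\\ \diag(\tilde K^1_k,\dots,\tilde K^L_k)\end{bmatrix},
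\]
where the zero block has $m_0$ rows.

\begin{lemma}\label{l4}
The CREs are well defined, with $P_k\ge0$, $H^i_k\ge0$, $\Lambda_k\ge R$ and
$\Pi^i_k\ge R^{ii}$. The norms of $P_k,H^i_k,W_k,K_k,\tilde K_k$ are at most $C$.
\end{lemma}

\begin{proof}
Suppose $P_{k+1}$ and the $H^i_{k+1}$ are positive semidefinite with norms at most
$C$. The block matrices in \eqref{coef} then dominate $\diag(Q,R)$ and
$\diag(Q^{ii},R^{ii})$, and by \eqref{bb} their norms are at most $C$. The matrices
in \eqref{cre} are their Schur complements, and
$|\Lambda_k^{-1}|,|(\Pi^i_k)^{-1}|\le b$. Backward induction gives the claims.
\end{proof}

Let $U^*$ be the linear strategy
\begin{equation}\label{ctl}
\begin{gathered}
U^*_k=K_k\hat X_k+\tilde K_ke_k,\qquad e_k=X^*_k-\hat X_k,\\
\hat X_0=\Gamma_0X_0+(I-\Gamma_0)\mu,\qquad
\hat X_{k+1}=\Gamma_{k+1}X^*_{k+1}+(I-\Gamma_{k+1})(A+BK_k)\hat X_k .
\end{gathered}
\end{equation}
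From now on a star marks the signals it generates. Every controller can compute
$\hat X_k$, and controller $i$ needs in addition only $x^{i*}_k$. The next assumption
is used only where it is named.

\begin{assumption}\label{a3}
The $v^i_k$ are Gaussian with $\Sigma_{v^i}>0$. For all $1\le i,j\le L$ and $k\le N$,
the following are at most $b$:
\[
n_i,\quad m_i,\quad \Tr\Sigma_{v^i},\quad E|x^i_0|^6,\quad E(w^{ij}_0)^6,\quad
\sum_l|\bar G^{il}|^2,\quad |Ez^{i*}_k|,\quad |\bar B^{i0}Eu^{0*}_k| .
\]
\end{assumption}

The last two quantities are computed from $EX^*_{k+1}=(A+BK_k)EX^*_k$ and
$EU^*_k=K_kEX^*_k$. They vanish when $\mu=0$. We can now state the main result.

\begin{theorem}\label{th}
Under Assumptions \ref{a1} and \ref{a2}, the cost of the strategy \eqref{ctl} is
\begin{equation}\label{val}
J^*_N=\mu^TP_0\mu+\sum_{i=1}^L\Tr(S^i_0\Sigma_{x^i_0})
+\sum_{k=0}^N\sum_{i=1}^L\Tr(S^i_{k+1}\Sigma_{v^i}),
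\end{equation}
and the following statements hold, with $C$ depending only on $N$ and $b$.
\begin{enumerate}
\item $U^*$ is the unique optimal linear strategy.
\item Every strategy satisfies
\[
J_N(U)\ge J^*_N-C\varepsilon\Big(E|X_0|^2+\sum_i\Tr\Sigma_{v^i}\Big).
\]
If $\varepsilon=0$, then $U^*$ is the unique solution of Problem \ref{pr}.
\item Let $\nu$ range over all choices of laws with mean zero and variance one for
the gains $w^{ij}_k$, $i\ne j$, the other laws being fixed. Then, over all
strategies,
\[
\min_U\sup_\nu J_N(U)=\sup_\nu\inf_UJ_N(U)=J^*_N,
\]
and $U^*$ attains the minimum.
\item If Assumption \ref{a3} also holds, then
\[
J^*_N-CL\eta\le\inf_UJ_N(U)\le J^*_N .
\]
\item For every integer $d\ge1$ and every multiple $L$ of $2d$, there is a system
with Gaussian noises, $N=1$ and $\eta=1/d$ that satisfies \eqref{bb} and Assumption
\ref{a3} with $b=76$, and for which $\inf_UJ_N(U)\le J^*_N-L\eta/36$.
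\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{remark}
With coupling, $\hat X_k$ need not be the conditional mean of the state. Part 5) with
$d=1$ shows that a single Gaussian coupling gain can destroy the optimality of
linear strategies. So the minimax statement in 3) cannot be replaced by optimality
for each law, and Gaussian laws are not least favorable in general.
\end{remark}

\section{Discussions}

\subsection{Uncoupled Case}

\begin{corollary}\label{c1}
Under Assumptions \ref{a1} and \ref{a2}, if $\bar G^{ij}=0$ for all $i\ne j$, then
Problem \ref{pr} has the unique solution \eqref{ctl} and the optimal cost
\eqref{val}.
\end{corollary}

This is part 2) of Theorem \ref{th} with $\varepsilon=0$. For purely additive noises
it reduces to the solution in \cite{aon,am}.

\begin{remark}
Corollary \ref{c1} covers the setting of \cite[Theorem 2]{qxz}, but the gains differ.
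That theorem uses a separately propagated matrix $P^i_k$ in place of $P^{ii}_k$. Its
recursion forces $P^i_k=H^i_k$, so its local gain does not depend on $p^i$. Take
$L=N=1$, $A^1=B^1=B^{10}=P_2=1$, $Q=0$, $R=I$, $p^1=1/2$, $\Sigma_{x^1_0}>0$ and no
multiplicative noise. Then $P_1=1/3$, $H^1_1=1/2$ and $S^1_1=5/12$, so the unique
optimal local gain at time $0$ is $-5/17$. The formula in \cite{qxz} gives $-1/3$.
This comparison concerns the preprint \cite{qxz}; we have not checked the formulas
of \cite{qxzl}.
\end{remark}

\subsection{Large Network Case}

\begin{corollary}\label{c2}
Let Assumptions \ref{a1}--\ref{a3} hold with $\Sigma_{v^i}\ge I/b$. Suppose that
$|\bar G^{ij}|^2\le b/d$ for $i\ne j$, and that for each $j$ at most $d$ of these
matrices are nonzero. Then $J^*_N-\inf_UJ_N(U)\le CL/d$. If also $P_{N+1}\ge I/b$,
then $J^*_N\le(1+C/d)\inf_UJ_N(U)$.
\end{corollary}

\begin{proof}
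We have $\eta\le b^4/d$, so part 4) applies. If $P_{N+1}\ge I/b$, every strategy
costs at least $b^{-1}\sum_i\Tr\Sigma_{v^i}\ge L/b^2$.
\end{proof}

For $d=L-1$, the loss of the \emph{whole} network is bounded independently of $L$.
The coupling is not negligible in this regime, since it can contribute a noise
variance of order one to every subsystem; see Section V-A.

\subsection{Infinite Horizon Case}

The minimax identity contains no constant, so it passes to the infinite horizon. Let
$J_\infty(U)=E\sum_{k\ge0}(X_k^TQX_k+U_k^TRU_k)$.

\begin{corollary}\label{c3}
Under Assumptions \ref{a1} and \ref{a2}, let $v^i_k=0$, $\Sigma_{x^i_0}>0$ and
$0<p^i<1$ for all $i$. Some strategy has $\sup_\nu J_\infty(U)<\infty$ if and only if
the CREs have a positive semidefinite fixed point $(P,H^1,\dots,H^L)$. In that case,
\eqref{ctl} with the constant gains of the least such fixed point minimizes
$\sup_\nu J_\infty$ over all strategies.
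\end{corollary}

\begin{proof}
The Riccati map is monotone and continuous on positive semidefinite arguments. So
with $P_{N+1}=0$, the matrices $(P_0,H^i_0)$ are nondecreasing in $N$. They are
bounded exactly when a positive semidefinite fixed point exists, and then they
converge to the least one.

By part 3), $\sup_\nu J_\infty(U)\ge J^*_N$ for all $U$ and $N$. If the left side is
finite, \eqref{val} bounds all $S^i_0$, hence all $P^{ii}_0$ and $H^i_0$, hence $P_0$.
Conversely, the identity \eqref{lyap} in the Appendix holds for the constant matrices
of the least fixed point. Summing it gives
$J_\infty(U^*)\le\mathcal V_0=\lim_NJ^*_N$ for every $\nu$.
\end{proof}

\section{Examples}

In both examples the subsystems are scalar, the $w^{ij}_k$ are standard normal, and
unspecified data are zero.

\subsection{Cost of Ignoring the Coupling}

Let $L\ge2$, $N=0$, $A^i=B^i=1$, $R=I$, $P_1=I$ and $\bar B^{ij}=(L-1)^{-1/2}$ for
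$i\ne j$. Let $x^i_0$ and $v^i_0$ be standard normal. With $u^0_0=0$, the cost is
\[
L+\sum_iE\big[2(u^i_0)^2+(x^i_0+u^i_0)^2\big].
\]
Strategy \eqref{ctl} is $u^i_0=-x^i_0/3$ and costs $5L/3$. The design for the
uncoupled model is $u^i_0=-x^i_0/2$ and costs $7L/4$. Thus ignoring the coupling
loses $L/12$, although $L\eta\le2$.

\subsection{Signaling under Strong Coupling}

Let $N=1$, $x^1_{k+1}=x^1_k+u^0_k$, $x^1_0\sim\mathcal N(m,1)$ with $m>0$, and $p^1=0$.
For $i\ge2$ let $x^i_{k+1}=w^{i1}_kx^1_k$ and $p^i=1$. Take $R=rI$ and the terminal
cost $(x^1_2)^2$. The control $u^{0*}_k$ is deterministic, so $J^*_1\ge1$.

At time $1$ the remote controller knows $Y=(L-1)^{-1}\sum_{i\ge2}(x^i_1)^2$, which
tends to $(x^1_0)^2$ in mean square as $L\to\infty$. Let $u^0_1=-(Y+m^2)/(2m)$ and let
all other controls vanish. Then $x^1_2\to-(x^1_0-m)^2/(2m)$ in mean square. As
$L\to\infty$ and $r\to0$, the cost tends to $3/(4m^2)$. Hence, without uniform bounds
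on the data, the ratio $J^*_N/\inf_UJ_N(U)$ is unbounded.

\section{Conclusion}

For subsystems coupled by independent zero-mean white gains, $L+1$ symmetric CREs
give the best linear local and remote controls. These controls are minimax among all
strategies when the gains are known only through their means and variances. Under
Assumption \ref{a3} they are within $CL\eta$ of the nonlinear optimum for the given
laws, and this order is sharp. The exact nonlinear optimum for a given law, and a gap
bound per unit time that is uniform in the horizon, are not obtained here.

\section*{Appendix: Proof of Theorem \ref{th}}

\emph{Step 1: the closed loop and its cost.}
Put $\hat Z_k=\vecc(\hat X_k,K_k\hat X_k)$, $\tilde Z_k=\vecc(e_k,\tilde K_ke_k)$ and
$\tilde z^i_k=\vecc(e^i_k,\tilde K^i_ke^i_k)$. Then $Z^*_k=\hat Z_k+\tilde Z_k$, and the
$i$-th block of $F\tilde Z_k$ is $F^i\tilde z^i_k$. From \eqref{ctl},
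\begin{equation}\label{cl}
\begin{aligned}
\hat X_0&=\mu+\Gamma_0\xi^*_0,&
\hat X_{k+1}&=F\hat Z_k+\Gamma_{k+1}(F\tilde Z_k+\xi^*_{k+1}),\\
e_0&=(I-\Gamma_0)\xi^*_0,&
e_{k+1}&=(I-\Gamma_{k+1})(F\tilde Z_k+\xi^*_{k+1}).
\end{aligned}
\end{equation}
For each $\Gamma$, this defines an affine map from the innovations to $(Z^*_k)$. By
Lemma \ref{l4}, its linear part has norm at most $C$. Its constant term does not
depend on $\Gamma$ and equals $(EZ^*_k)$. Moreover,
\begin{equation}\label{err}
e^j_k=\sum_{t\le k}D^j_{t,k}\,\Upsilon^j_{t,k}\,\xi^{j*}_t,\qquad|\Upsilon^j_{t,k}|\le C,
\end{equation}
where $\Upsilon^j_{t,k}$ is the deterministic product of the matrices
$A^j+B^j\tilde K^j_s$, $t\le s<k$.

Let $i\in\{0,\dots,L\}$. Suppose that $y$ is, for each $\Gamma$, an affine function of
the innovations visible to controller $i$ at time $k$, under any strategy of finite
cost. If $j\ne i$ and $D^j_{t,k}=1$, the index $(j,t)$ is not visible to $i$. So
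\eqref{err} and Lemma \ref{l1}(b) give
\begin{equation}\label{orth}
E[e^j_ky^T]=0,\qquad j\ne i .
\end{equation}
In particular $\hat X_k,e^1_k,\dots,e^L_k$ are pairwise orthogonal.

Let $\mathcal V_k=E[\hat X_k^TP_k\hat X_k+\sum_i(e^i_k)^TH^i_ke^i_k]$. The vectors
$F\hat Z_k$, $F^i\tilde z^i_k$ and $\xi^{i*}_{k+1}$, $1\le i\le L$, are pairwise
orthogonal and are jointly independent of $\Gamma_{k+1}$. Hence
\[
\mathcal V_{k+1}=E\Big[(F\hat Z_k)^TP_{k+1}F\hat Z_k
+\sum_i(F^i\tilde z^i_k)^TS^i_{k+1}F^i\tilde z^i_k
+\sum_i(\xi^{i*}_{k+1})^TS^i_{k+1}\xi^{i*}_{k+1}\Big].
\]
The last sum and the stage cost together have expectation
$E[(Z^*_k)^TW_kZ^*_k]+\sum_i\Tr(S^i_{k+1}\Sigma_{v^i})$. By orthogonality,
\[
E[(Z^*_k)^TW_kZ^*_k]=E\Big[\hat Z_k^TW_k\hat Z_k+\sum_i(\tilde z^i_k)^TW^i_k\tilde z^i_k\Big].
\]
The CREs therefore yield
\begin{equation}\label{lyap}
E[(Z^*_k)^T\diag(Q,R)Z^*_k]+\mathcal V_{k+1}
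=\mathcal V_k+\sum_i\Tr(S^i_{k+1}\Sigma_{v^i}).
\end{equation}
Here $\mathcal V_0=\mu^TP_0\mu+\sum_i\Tr(S^i_0\Sigma_{x^i_0})$, and $\mathcal V_{N+1}$ is
the expected terminal cost. Summing over $k$ proves \eqref{val}.

\medskip
\emph{Step 2: the gradient, and part 1).}
Define matrices $\mathbf H_k,\mathbf S_k,M_k$ by $\mathbf H_{N+1}=P_{N+1}$ and
\begin{equation}\label{grad}
\mathbf S_k=P_kp+\mathbf H_k(I-p),\qquad
\begin{bmatrix}\mathbf H_k\\M_k\end{bmatrix}
=(W_k+F^T\mathbf S_{k+1}F)\begin{bmatrix}I\\\tilde K_k\end{bmatrix}.
\end{equation}
The matrices $\mathbf H_k,\mathbf S_k$ need not be symmetric. By Lemma \ref{l4},
$|M_k|\le C$. We claim that
\begin{equation}\label{dia}
\mathbf H^{ii}_k=H^i_k,\qquad M^{ii}_k=0,\qquad i=1,\dots,L,
\end{equation}
where $M^{ij}_k$ is the block in the rows of $u^i$ and the columns of $x^j$. Indeed, if
$\mathbf H^{ii}_{k+1}=H^i_{k+1}$, then $\mathbf S^{ii}_{k+1}=S^i_{k+1}$. The columns of
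$F$ belonging to $(x^i,u^i)$ vanish outside block row $i$. So the corresponding
principal submatrix of $W_k+F^T\mathbf S_{k+1}F$ is $W^i_k+(F^i)^TS^i_{k+1}F^i$. It
follows that $\mathbf H^{ii}_k=\Phi^i_k+(\Omega^i_k)^T\tilde K^i_k=H^i_k$ and
$M^{ii}_k=\Omega^i_k+\Pi^i_k\tilde K^i_k=0$.

Let $U$ be any strategy of finite cost, driven by the same initial state, noises and
$\Gamma$ as $U^*$. Write $\Delta U=U-U^*$, and similarly for the other signals. Then
$\Delta X_0=\Delta\xi_0=0$ and
\[
\Delta X_{k+1}=F\Delta Z_k+\Delta\xi_{k+1},\qquad
\Delta\xi^i_{k+1}=\sum_jw^{ij}_kG^{ij}\Delta Z_k .
\]
By \eqref{bb}, $\|\Delta\xi_{k+1}\|^2\le b\|\Delta Z_k\|^2$, and induction gives
\begin{equation}\label{lip}
\|\Delta Z\|+\|\Delta\xi\|\le C\|\Delta U\| .
\end{equation}

Define the costate $\Theta_k=P_k\hat X_k+\mathbf H_ke_k$, so that
$\Theta_{N+1}=P_{N+1}X^*_{N+1}$. The average of $\Theta_{k+1}$ over $\Gamma_{k+1}$ is
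$P_{k+1}F\hat Z_k+\mathbf S_{k+1}(F\tilde Z_k+\xi^*_{k+1})$, and $\Delta X_{k+1}$ does not
depend on $\Gamma_{k+1}$. Independence of the noises gives
\[
E[\Delta\xi_{k+1}^T\mathbf S_{k+1}\xi^*_{k+1}]
=\sum_{i,j}E[\Delta Z_k^T(G^{ij})^TS^i_{k+1}G^{ij}Z^*_k].
\]
Therefore
\begin{align*}
&E[\Delta Z_k^T\diag(Q,R)Z^*_k+\Delta X_{k+1}^T\Theta_{k+1}]\\
&\quad=E\big[\Delta Z_k^T(W_k+F^TP_{k+1}F)\hat Z_k
+\Delta Z_k^T(W_k+F^T\mathbf S_{k+1}F)\tilde Z_k\big]\\
&\quad=E[\Delta X_k^T\Theta_k+\Delta U_k^TM_ke_k].
\end{align*}
Summing over $k$ evaluates the cross term in the expansion of $J_N(U)$ about $U^*$. The
quadratic term is at least $\|\Delta U\|^2/b$. Thus
\begin{equation}\label{var}
J_N(U)-J^*_N\ge\frac1b\|\Delta U\|^2+2\sum_{k=0}^NE[\Delta U_k^TM_ke_k].
\end{equation}
By Lemma \ref{l1}(a), \eqref{orth} and \eqref{dia}, $E[U_k^TM_ke_k]=0$ for every linear
strategy, including $U^*$. So \eqref{var} proves part 1).

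\medskip
\emph{Step 3: reduction to the leakage.}
Under a general strategy $U$, controller $i$ need not be able to compute $u^{i*}_k$. We
therefore let $U^\circ$ be the control sequence obtained from the affine map \eqref{cl}
when $\xi^*$ is replaced by the actual innovations $\xi$ of $U$. Its block
$u^{i\circ}_k$ is affine in the actual innovations visible to $i$. So
$E[(U^\circ_k)^TM_ke_k]=0$ by \eqref{orth} and \eqref{dia}. Also
$\|U^\circ-U^*\|\le C\|\Delta\xi\|$. With $f=U-U^\circ$ and \eqref{lip}, we obtain
\begin{equation}\label{ff}
E[\Delta U_k^TM_ke_k]=E[f_k^TM_ke_k],\qquad\|f\|\le C\|\Delta U\| .
\end{equation}
By Lemma \ref{l1}(a), $f^i_k$ is $\mathcal H^{-j}_k$-measurable for all $j\ne i$.

For a set $\mathcal J\subset\{0,\dots,L\}$, consider
\[
\beta(\mathcal J)=\sum_{i\notin\mathcal J}\ \sum_{j\in\mathcal J\setminus\{0\}}
E[(f^i_k)^TM^{ij}_ke^j_k].
\]
Here $e^j_k$ may be replaced by its conditional expectation given
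$\sigma\{f^i_k:i\notin\mathcal J\}$. This $\sigma$-algebra lies in $\mathcal H^{-j}_k$ for
each $j\in\mathcal J\setminus\{0\}$. Hence
\[
|\beta(\mathcal J)|\le|M_k|\,\|f_k\|
\Big(\sum_j\|E[e^j_k|\mathcal H^{-j}_k]\|^2\Big)^{1/2}.
\]
Since $M^{ii}_k=0$, the quantity $E[f_k^TM_ke_k]$ is four times the average of
$\beta(\mathcal J)$ over all subsets. Combining this with \eqref{err}, \eqref{var} and
\eqref{ff} gives $J_N(U)-J^*_N\ge\|\Delta U\|^2/b-C\|\Delta U\|\ell$, where
\[
\ell^2=\sum_{j=1}^L\ \sum_{0\le t\le k\le N}
\big\|E[D^j_{t,k}\xi^{j*}_t\mid\mathcal H^{-j}_k]\big\|^2 .
\]
By Young's inequality,
\begin{equation}\label{key}
J_N(U)-J^*_N\ge\frac1{2b}\|\Delta U\|^2-C\ell^2 .
\end{equation}

\medskip
\emph{Step 4: parts 2) and 3).}
Lemmas \ref{l2} and \ref{l3} give $\ell^2\le C\varepsilon\|\xi^*\|^2$. We have
\[
\|Z^*_k\|^2\le C\Big(|\mu|^2+\sum_{t\le k}\|\xi^*_t\|^2\Big),\qquad
\|\xi^*_{k+1}\|^2\le\sum_i\Tr\Sigma_{v^i}+b\|Z^*_k\|^2 ,
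\]
so $\|\xi^*\|^2\le C(E|X_0|^2+\sum_i\Tr\Sigma_{v^i})$. Now \eqref{key} proves part 2),
including uniqueness when $\varepsilon=0$.

Neither the strategy $U^*$ nor its cost \eqref{val} depends on $\nu$. Hence
\[
\sup_\nu\inf_UJ_N\le\inf_U\sup_\nu J_N\le J^*_N .
\]
For $0<\theta<1$, let each $w^{ij}_k$, $i\ne j$, take the values $\pm\theta^{-1/2}$ with
probability $\theta/2$ each, and the value $0$ otherwise. Then $\varepsilon\le L\theta$,
and the constant in part 2) does not depend on $\theta$. Letting $\theta\to0$ gives
$\sup_\nu\inf_UJ_N\ge J^*_N$, which proves part 3).

\medskip
\emph{Step 5: part 4).}
We first show that, for all $1\le i\le L$ and $k\le N$,
\begin{equation}\label{six}
\|\xi^{i*}_k\|_6\le C,\qquad\|z^{i*}_k\|_6\le C .
\end{equation}
For real martingale differences $y_l$, Burkholder's inequality \cite{bur} states that
$\|\sum_ly_l\|_6\le c_6\|(\sum_ly_l^2)^{1/2}\|_6$ with an absolute constant $c_6$. With
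Minkowski's inequality it gives
\begin{equation}\label{bur}
\Big\|\sum_ly_l\Big\|_6^2\le c_6^2\sum_l\|y_l\|_6^2 .
\end{equation}
We argue conditionally on $\Gamma$. Suppose that $\|\xi^{i*}_t\|_6\le C$ for all $i$ and
$t\le k$, which is true for $k=0$. By Step 1, for a unit vector $a$,
\[
a^T(Z^*_k-EZ^*_k)=\sum_{t\le k}\sum_i(a^i_t)^T\xi^{i*}_t,\qquad\sum_{t,i}|a^i_t|^2\le C .
\]
The terms are martingale differences in the lexicographic order of $(t,i)$, so by
\eqref{bur} the sum has $\|\cdot\|_6$-norm at most $C$. Assumption \ref{a3} bounds the
dimensions and the means of $z^{i*}_k$ and $\bar B^{i0}u^{0*}_k$, and
$|\bar B^{i0}|^2\le b$ by \eqref{bb}. Hence both vectors have $\|\cdot\|_6$-norm at most
$C$. Applying \eqref{bur} to each coordinate of \eqref{comp} now gives
\[
\|\xi^{i*}_{k+1}\|_6^2\le C\Big(1+\sum_j|\bar G^{ij}|^2\Big)\le C .
\]
This completes the induction. The bounds are uniform in $\Gamma$, so \eqref{six}
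follows.

No sixth moments are available for the competing strategy. We use instead the
following inequality, valid for $\alpha,y\ge0$ and $0<\delta\le1$:
\begin{equation}\label{elem}
\alpha^2\min\{1,\eta y^4\}\le\delta y^2+\eta\alpha^6/\delta^2 .
\end{equation}
If $\alpha^2\sqrt\eta\le\delta$, it follows from $\min\{1,\eta y^4\}\le\sqrt\eta\,y^2$.
Otherwise $\alpha^2\le\eta\alpha^6/\delta^2$. Since
$|z^j_s|^4\le8|z^{j*}_s|^4+8|\Delta z^j_s|^4$, it implies
\[
\alpha^2\min\{1,\eta|z^j_s|^4\}
\le8\big(\eta\alpha^2|z^{j*}_s|^4+\delta|\Delta z^j_s|^2+\eta\alpha^6/\delta^2\big).
\]
Assumption \ref{a3} gives $E(w^{ij}_0)^4\le b$, so the second bound of Lemma \ref{l3}
applies in \eqref{leak}. Take $\alpha=|\xi^{j*}_t|$ and $\alpha=|\xi'|$, and use H\"older's
inequality and \eqref{six}. Summing over $j,t,k,s$ and using \eqref{lip}, we get
\[
\ell^2\le CL\eta/\delta^2+C\delta\|\Delta U\|^2 .
\]
Choose $\delta$, depending only on $N$ and $b$, so small that the last term is absorbed
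by $\|\Delta U\|^2/(2b)$ in \eqref{key}. This proves part 4).

\medskip
\emph{Step 6: part 5).}
First let $L=2d$. All subsystems are scalar, $x^i_0\sim\mathcal N(1,1)$, and all
$v^i_k,w^{ij}_k$ are standard normal. For $j\le d<i$ set
\[
x^j_{k+1}=x^j_k+d^{-1/2}u^0_k+v^j_k,\quad p^j=0,\qquad
x^i_{k+1}=v^i_k+d^{-1/2}\sum_{l\le d}w^{il}_kx^l_k,\quad p^i=1 .
\]
Take $N=1$, $Q=0$, $R=I$ and $P_2=cc^T$, where $c^TX=d^{-1/2}\sum_{j\le d}x^j$. Then
$\eta=1/d$. The CREs give $P_1=cc^T/2$, zero local controls, and the deterministic
remote controls $u^{0*}_0=u^{0*}_1=-\sqrt d/3$. Thus $|Ez^{i*}_k|\le1$. Since
$E|x^i_0|^6=76$, both \eqref{bb} and Assumption \ref{a3} hold with $b=76$.

At time $1$ the remote controller knows $Y=d^{-1/2}\sum_{i>d}((x^i_1)^2-3)$. Given $X_0$,
the $x^i_1$, $i>d$, are independent centered normal variables with variance
$\sigma^2=1+d^{-1}\sum_{j\le d}(x^j_0)^2$. Hence
\[
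E[Y|X_0]=d^{-1/2}\sum_{j\le d}((x^j_0)^2-2),\qquad\mathrm{Var}(Y|X_0)=2\sigma^4 .
\]
We have $\mathrm{Var}((x^j_0)^2)=6$ and $\mathrm{Cov}(x^j_0,(x^j_0)^2)=2$. Therefore
\[
EY=0,\qquad E[Yc^TX^*_2]=2,\qquad EY^2=6+2(9+6/d)\le36 .
\]
Replacing $u^{0*}_1$ by $u^{0*}_1-Y/36$ changes the cost by
\[
\frac{2EY^2}{36^2}-\frac{2E[Yc^TX^*_2]}{36}\le-\frac1{18}.
\]
For general $L$, take $L/(2d)$ independent copies of this system, each with its own
coordinate of the remote input. The numbers $b$ and $\eta$ are unchanged, and the total
improvement is at least $L/(36d)=L\eta/36$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{hnx} J. P. Hespanha, P. Naghshtabrizi, and Y. Xu, ``A survey of recent results
in networked control systems,'' \emph{Proc. IEEE}, vol. 95, pp. 138--162, 2007.

\bibitem{radner} R. Radner, ``Team decision problems,'' \emph{Ann. Math. Statist.},
vol. 33, pp. 857--881, 1962.

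\bibitem{hochu} Y.-C. Ho and K.-C. Chu, ``Team decision theory and information
structures in optimal control problems, Part I,'' \emph{IEEE Trans. Autom. Control},
vol. 17, pp. 15--22, 1972.

\bibitem{wits} H. S. Witsenhausen, ``A counterexample in stochastic optimum control,''
\emph{SIAM J. Control}, vol. 6, pp. 131--147, 1968.

\bibitem{aon} S. M. Asghari, Y. Ouyang, and A. Nayyar, ``Optimal local and remote
controllers with unreliable uplink channels,'' arXiv:1611.07175.

\bibitem{am} M. Afshari and A. Mahajan, ``Optimal local and remote controllers with
unreliable uplink channels: An elementary proof,'' arXiv:1911.01473.

\bibitem{oan} Y. Ouyang, S. M. Asghari, and A. Nayyar, ``Optimal infinite horizon
decentralized networked controllers with unreliable communication,'' arXiv:1806.06497.

\bibitem{lx} X. Liang and J. Xu, ``Control for networked control systems with remote
and local controllers over unreliable communication channel,'' arXiv:1803.01336.

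\bibitem{aon2} S. M. Asghari, Y. Ouyang, and A. Nayyar, ``Decentralized control of
stochastically switched linear system with unreliable communication,''
arXiv:1802.00538.

\bibitem{qxz} Q. Qi, L. Xie, and H. Zhang, ``Optimal local and remote controls of
multiple systems with multiplicative noises and unreliable uplink channels,''
arXiv:2007.15158, 2020.

\bibitem{qxzl} Q. Qi, L. Xie, H. Zhang, and X. Liang, ``Jointly optimal local and remote
controls for networked multiple systems with multiplicative noises and unreliable uplink
channels,'' \emph{IEEE Trans. Autom. Control}, vol. 70, pp. 1054--1067, 2025.

\bibitem{fj} F. Farokhi and K. H. Johansson, ``Optimal control design under limited model
information for discrete-time linear systems with stochastically-varying parameters,''
\emph{IEEE Trans. Autom. Control}, vol. 60, pp. 684--699, 2015.

\bibitem{xwz} J. Xu, W. Wang, and H. Zhang, ``Stabilization of discrete-time
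multiplicative-noise system under decentralized controllers,'' \emph{IEEE Trans. Autom.
Control}, vol. 67, pp. 5448--5455, 2022.

\bibitem{tikk} B. Ta\c{s}kesen, D. A. Iancu, \c{C}. Ko\c{c}yi\u{g}it, and D. Kuhn,
``Distributionally robust linear quadratic control,'' in \emph{Advances in Neural
Information Processing Systems}, 2023.

\bibitem{sh} V. G. Subramanian and B. Hajek, ``Broad-band fading channels: Signal
burstiness and capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 4, 2002.

\bibitem{ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University
Press, 2018.

\bibitem{bur} D. L. Burkholder, ``Distribution function inequalities for martingales,''
\emph{Ann. Probab.}, vol. 1, pp. 19--42, 1973.

\end{thebibliography}
\end{document}
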